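# Distributed Estimation, Misspecification and the Limits of Combining Local MLEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot distributed estimation splits $n$ observations among $d$ machines and merges the local maximum likelihood estimates (MLEs). For a correct model, Liu and Ihler found that the best merge reproduces the global MLE with mean square error $(d-1)\gamma^2/n^2$, where $\gamma$ is the statistical curvature. We determine what is possible when the data law is only within $\chi^2$-divergence $\varepsilon^2$ of the model and $d\asymp n^a$, $0<a<1$. On every curved exponential family with $\gamma\ne0$ whose sufficient statistic has a bounded density, *every* combination function has worst-case error at least of order $d^2/n^2$, however small $\varepsilon$ is. Thus no function of the local MLEs attains the centralized rate when $a>1/2$. We also find the sharp constant as $\varepsilon\to0$. It is a step function of $a$ that can drop only at $1/2,2/3,3/4,\dots$, and it is attained by correcting the KL average with sample cumulants of the local MLEs. The theory covers general smooth families: the barrier holds for Cauchy location, but an explicit combination breaks it for logistic location.

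## 1 Introduction

When data cannot be pooled, fitted local models are often all that a fusion center receives. Their linear average has mean square error $O(1/n+d^2/n^2)$, which matches the centralized rate only up to about $\sqrt n$ machines. The second term is a bias, and a nonlinear combination might remove it.

Liu and Ihler (2014) showed that averaging in Kullback–Leibler (KL) divergence does remove the leading bias when the model is correct. On full exponential families it returns the global MLE whether or not the model is correct. Their experiments also found it robust to misspecification on a curved family. This raises the question of whether some combination function keeps its advantage when a curved model is slightly wrong.

We show that none does. There are data laws arbitrarily close to the model that produce nearly the same joint distribution of local MLEs but require different corrections. The fusion center can learn only finitely many cumulants of a local MLE, and the part of the bias that these cumulants do not explain gives the exact minimax constant.

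**Related Work.** Zhang et al. (2013) proved the above rate for linear averaging, and Rosenblatt and Nadler (2016) computed its second-order terms. Shamir et al. (2014) proved lower bounds for averaging and a bias-corrected variant on ill-conditioned problems, and suggested that cleverer averaging would not help. These results concern particular rules. The bound of Liu and Ihler concerns arbitrary rules, but takes $d$ fixed and the model correct. Duchi et al. (2014) and Salehkaleybar et al. (2021) prove lower bounds under bit constraints, whereas our messages have unlimited precision. The bias can be reduced by local subsampling (Zhang et al., 2013), further rounds (Jordan et al., 2019), or transmitted derivatives (Montagnani et al., 2026). To our knowledge, ours is the first proof that such extra information is necessary for a fixed smooth model.

Our tools are classical. They are the bias expansion of M-estimators (e.g., Rilstone et al., 1996), their saddlepoint density (Field and Hampel, 1982; Skovgaard, 1990; Almudevar et al., 2000), and two-point bounds for functionals (e.g., Donoho and Liu, 1991). We prove the uniform versions that we need.

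## 2 Problem Setting

Let $\{P_\theta:\theta\in\Theta\}$ have positive densities $p(x|\theta)$ that are smooth in $\theta$, with $\Theta\subset\mathbb R^q$ compact and convex. Fix an interior point $\theta^*$ and write $P_*=P_{\theta^*}$. Let $\psi_t=\nabla_t\log p(x|t)$ be the score and $I_t$ the Fisher information. We assume:

- **(R1)** $P_\theta\neq P_*$ for $\theta\ne\theta^*$, and $I_*$ is positive definite.
- **(R2)** There are $H(x)\ge1$ and $\rho>0$ such that $\mathbb E_*e^{\rho H}<\infty$ and $\sup_t|\partial_t^\alpha\log p(x|t)|\le C_\alpha H(x)$ for all $|\alpha|\ge1$.
- **(R3)** For some $k_0$, the image of the measure $e^{\rho H}P_*$ under $\psi_t$ has a $k_0$-fold convolution with a Lebesgue density that is bounded uniformly for $t$ near $\theta^*$.

Condition (R3) excludes discrete data.

Each of $d$ machines holds $m=n/d$ observations. All observations are i.i.d. from an unknown probability law in
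$$\mathcal P_\varepsilon=\{P_h=(1+h)P_*:\ \mathbb E_*h^2\le\varepsilon^2\}.$$
Denote the local MLEs by $\hat\theta^1,\dots,\hat\theta^d$ and the global MLE by $\hat\theta^{\rm mle}$. Let $\theta(P)$ maximize the expected log-likelihood under $P$. The two standard combinations are
$$\hat\theta^{\rm lin}=\frac1d\sum_k\hat\theta^k,\qquad \hat\theta^{\rm KL}=\arg\min_{\theta\in\Theta}\sum_k{\rm KL}(P_{\hat\theta^k}\,\|\,P_\theta).$$
Ties are broken measurably. Put $\|v\|^2=v^TI_*v$ and $\|Y\|_P=(\mathbb E_P\|Y\|^2)^{1/2}$. We study
$$\mathcal E(\varepsilon)=\inf_f\ \sup_{P\in\mathcal P_\varepsilon}\big\|f(\hat\theta^1,\dots,\hat\theta^d)-\hat\theta^{\rm mle}\big\|_P .$$
The infimum is over all measurable $f$, which may depend on $m,d,\varepsilon$ and even $\theta^*$.

Throughout, $d\le m^K$ for an arbitrary fixed $K$, $m$ is large enough, and $\varepsilon$ is small enough. These thresholds and all constants $c,C$ are independent of $m,d,\varepsilon$ and $P$.

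## 3 The KL Average Outside Full Exponential Families

On a full exponential family, $\hat\theta^{\rm KL}=\hat\theta^{\rm mle}$ whenever the local MLEs are interior points (Liu and Ihler, 2014). This identity does not involve the data law. On other families misspecification leaves a bias, which we now compute.

Let $\ell_j$ be the $j$-th derivative tensor of $\log p(x|t)$ at $t=\theta(P)$. Define
$$A=-\mathbb E_P\ell_2,\qquad V=A^{-1}\mathbb E_P[\ell_1\ell_1^T]A^{-1},\qquad \Gamma_t[V]=I_t^{-1}\mathbb E_t\big[\psi_t\,{\rm tr}\big(V(\nabla\psi_t+\psi_t\psi_t^T)\big)\big],$$
$$b(P)=A^{-1}\Big(\mathbb E_P[\ell_2A^{-1}\ell_1]+\tfrac12(\mathbb E_P\ell_3)[V]\Big),\qquad \beta(P)=b(P)+\tfrac12\Gamma_{\theta(P)}[V].$$
Here $(\mathbb E_P\ell_3)[V]$ contracts the last two indices with $V$.

**Theorem 3.1.** *Uniformly over $P\in\mathcal P_\varepsilon$,*
$$\big\|m(\hat\theta^{\rm KL}-\hat\theta^{\rm mle})-\beta(P)\big\|_P\le C(d^{-1/2}+m^{-1}).$$
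*Moreover $\beta(P_t)=0$ for $t$ near $\theta^*$, and*
$$\beta(P_h)=\mathbb E_*[gh]+O(\mathbb E_*h^2)$$
*for a function $g\in L^2(P_*)^q$ orthogonal to $1$ and to $\psi_{\theta^*}$.*

*Proof.* See Appendix B. ∎

So for a correct model the KL average attains the centralized rate with up to $n^{3/4}$ machines. Under misspecification, improving on it amounts to estimating $\beta(P)$ from the local MLEs.

## 4 Information Loss Under Misspecification

### 4.1 Visible Directions and Hidden Bias

For $t$ near $\theta^*$, let $\lambda_P(t)$ minimize $z\mapsto\mathbb E_Pe^{z^T\psi_t}$, and let $e^{-r_P(t)}$ be the minimum. Appendix C shows that a local MLE has density roughly proportional to $e^{-mr_P(t)}$.

An order-$j$ Taylor coefficient of $r_P$ therefore affects the log-density at scale $m^{1-j/2}$. This suggests that it is visible to the fusion center only when $d\gg m^{j-2}$. The derivative of $r_{P_h}(t)$ at $h=0$ is $-\mathbb E_*[e_th]$, where
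$$e_t=\exp\big(\lambda_*(t)^T\psi_t+r_*(t)\big).$$

**Definition 4.1 (Hidden Bias).** Let $v_\alpha=\partial_t^\alpha e_t|_{t=\theta^*}$ and $\mathcal V_J={\rm span}\{v_\alpha:1\le|\alpha|\le J\}\subset L^2(P_*)$. The family is *non-degenerate of order $J$* if these $v_\alpha$ are linearly independent. Its *hidden bias of order $J$* is
$$\delta_J=\sup\big\{\|\mathbb E_*[gh]\|:\ \mathbb E_*h=0,\ \mathbb E_*h^2\le1,\ h\perp\mathcal V_J\big\}.$$

We have $\delta_1\ge\delta_2\ge\cdots$. For $q=1$, $\delta_J$ is $I_*^{1/2}$ times the $L^2$ distance from $g$ to $\mathcal V_J$.

### 4.2 Lower Bound

**Theorem 4.2 (Lower Bound).** *Suppose the family is non-degenerate of order $J$, and fix $\tau>0$. With constants and thresholds that may depend on $J$ and $\tau$,*
$$m\,\mathcal E(\varepsilon)\ \ge\ (\delta_J-\tau)\varepsilon-C\Big(\varepsilon^2+\frac1m+\frac1{\sqrt d}+\varepsilon^2\sqrt{d/m^{J-1}}\Big).$$

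*Sketch of Proof.* Perturb $P_*$ by $\pm\varepsilon h$, where $h$ nearly attains $\delta_J$. Smaller adjustments make the first $J$ derivatives of the two approximate log-densities of a local MLE agree exactly. The two laws of all $d$ messages are then close, while the two values of $\beta$ are about $2\delta_J\varepsilon$ apart. Appendix D gives the full proof. ∎

Now consider a curved exponential family $p(x|\theta)=\exp(\eta(\theta)^T\phi(x)-\log Z(\eta(\theta)))$. Here $\eta$ is smooth, one-to-one and of rank $q$, with values in the interior of the natural parameter space. Let $\gamma_*$ be the curvature of Efron (1975) at $\theta^*$.

**Theorem 4.3.** *Suppose $\phi(x)$ has a bounded Lebesgue density under $P_*$ and $\gamma_*\ne0$.*

*(1). Conditions (R1)–(R3) hold. For every $J$, the family is non-degenerate of order $J$ and $\delta_J>0$.*

*(2). If $d\asymp n^a$ with $0<a<1$, there is $c_a>0$ such that for every sufficiently small fixed $\varepsilon>0$,*
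$$\liminf_{n\to\infty}\ \frac{n^2}{d^2}\,\mathcal E(\varepsilon)^2\ \ge\ c_a\varepsilon^2 .$$

*(3). If $a>1/2$, the same bound holds with $\theta(P)$ in place of $\hat\theta^{\rm mle}$ as the target.*

*Proof.* See Appendix F. ∎

The global MLE estimates $\theta(P)$ with mean square error $O(1/n)$. For $a>1/2$, every combination is therefore worse by a factor of order $n^{2a-1}$ somewhere in each neighborhood of the model. Linear averaging attains the rate $d^2/n^2$, so that rate cannot be improved.

### 4.3 Cumulant-Corrected Combination

The constant can be improved. Let $\kappa_\alpha$ be the cumulants of $\hat\theta^1$. Lemma C.2 shows that $k_\alpha(P)=\lim_m m^{|\alpha|-1}\kappa_\alpha$ exists, and that the influence functions $\tilde v_\alpha$ of these limits at $P_*$, for $1\le|\alpha|\le J$, span $\mathcal V_J$.

Choose $c_\alpha\in\mathbb R^q$ so that $\sum_\alpha c_\alpha\tilde v_\alpha$ is the componentwise projection of $g$ onto $\mathcal V_J$. Let $\hat k_\alpha$ be $m^{|\alpha|-1}$ times the corresponding cumulant of the empirical distribution of the local MLEs. Define
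$$\hat\theta^{(J)}=\hat\theta^{\rm KL}-\frac1m\sum_{1\le|\alpha|\le J}c_\alpha\big(\hat k_\alpha-k_\alpha(P_*)\big).$$
The coefficients depend on the center $\theta^*$ of the neighborhood, but not on $\varepsilon$ or $P$.

**Theorem 4.4.** *Let $J\ge2$.*

*(1). For every $P\in\mathcal P_\varepsilon$,*
$$m\,\|\hat\theta^{(J)}-\hat\theta^{\rm mle}\|_P\le\delta_J\varepsilon+C\Big(\varepsilon^2+\frac1m+\sqrt{m^{J-2}/d}\Big).$$

*(2). Suppose the family is non-degenerate of order $J$, and $d\asymp n^a$ with $\frac{J-2}{J-1}<a<\frac{J-1}J$. Then*
$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac{n^2\mathcal E(\varepsilon)^2}{\varepsilon^2d^2}=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{n^2\mathcal E(\varepsilon)^2}{\varepsilon^2d^2}=\delta_J^2 .$$

*(3). The corresponding limit for the worst-case error of $\hat\theta^{\rm KL}$ is $\delta_1^2$, for every $0<a<1$.*

*Proof.* See Appendix E. ∎

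## 5 Examples and Practical Issues

In this section $q=1$, and $\equiv$ denotes equality modulo the span of $1$ and $\ell_1$. Appendix B shows that at $P_*$,
$$I_*^2\,g\equiv\ell_1\ell_2+\tfrac12\ell_3-\frac{\mathbb E_*\ell_1\ell_2}{I_*}\,\ell_1^2+\frac{\mathbb E_*\ell_3}{2I_*}\,\ell_2,\tag{1}$$
and that for every $P\in\mathcal P_\varepsilon$,
$$k_2=V,\qquad k_3=A^{-3}\,\mathbb E_P\ell_1^3+6Vb.\tag{2}$$

### 5.1 Bivariate Normal on a Circle or an Ellipse

Let $x\sim\mathcal N(\eta(\theta),\mathbf 1_{2\times2})$. Write $y=x-\eta(\theta^*)$ in tangent and normal coordinates $(y_1,y_2)$. If $T(t)$ is the unit tangent, then
$$e_t=e^{z(t)^Ty-|z(t)|^2/2},\qquad z(t)=T(t)T(t)^T\big(\eta(t)-\eta(\theta^*)\big).$$
For $h\in L^2(P_*)$, the function $F_h(z)=\mathbb E_*[h\,e^{z^Ty-|z|^2/2}]$ is entire. The map $h\mapsto F_h$ sends the Hermite product ${\rm He}_i(y_1){\rm He}_j(y_2)$ to $z_1^iz_2^j$. A centered $h$ is orthogonal to $\mathcal V_J$ exactly when $F_h(z(t))=O(|t-\theta^*|^{J+1})$.

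**Circle.** Take a unit-speed arc of curvature $\gamma$. Then $\ell_1=y_1$, $\ell_2=\gamma y_2-1$ and $\ell_3=-\gamma^2y_1$, so $g=\gamma y_1y_2$. The curve $z(t)$ satisfies $z_2=\gamma|z|^2$. Expanding $e_t$ in powers of $z_1$ gives the successive orthogonal generators
$$y_1,\qquad \tfrac12{\rm He}_2(y_1)+\gamma y_2,\qquad \tfrac16{\rm He}_3(y_1)+\gamma y_1y_2 .$$
Also, the function $h$ with $F_h=z_1(z_2-\gamma|z|^2)$ is orthogonal to every $\mathcal V_J$. It has $\mathbb E_*h^2=1+8\gamma^2$ and $\mathbb E_*gh=\gamma$. Hence
$$\delta_1^2=\delta_2^2=\gamma^2,\qquad\delta_3^2=\frac{\gamma^2}{1+6\gamma^2},\qquad\delta_J^2\ge\frac{\gamma^2}{1+8\gamma^2}\quad\text{for all }J.$$
On the unit circle, the KL average attains the minimax constant for $a<1/2$. For $1/2<a<2/3$, a skewness correction divides its worst-case mean square error by $7$. For no $a<1$ can any rule gain more than a factor of $9$.

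**Ellipse.** Liu and Ihler experiment with $\eta(t)=(\cos t,5\sin t)$ at $\theta^*=\pi/4$. Here every $\delta_J$ is positive, but $\delta_J\to0$. So the constant in Theorem 4.3 cannot in general be uniform in $a$.

To prove this, note that $z(t)=0$ exactly when
$$24\sin t\cos t+(\sin t-25\cos t)/\sqrt2=0.$$
The left side alternates in sign at $0,\pi/2,2\pi/3,\pi,2\pi$, which gives four zeros. No two zeros differ by $\pi$, so their tangent directions are distinct.

Suppose a centered $h\neq0$ is orthogonal to every $\mathcal V_J$. By analyticity $F_h(z(t))=0$ for all real $t$. The lowest homogeneous part of $F_h$ then vanishes on four distinct lines, so it has degree at least four. Thus $h$ is orthogonal to $g$, which is quadratic in $y$. It follows that $g$ lies in the closure of $\bigcup_J\mathcal V_J$.

### 5.2 Cauchy and Logistic Location

Both families have nonzero curvature, yet they behave differently. Take $\theta^*=0$. Conditions (R1) and (R2) hold with $H=1$, and $p(x|0)/p(x|t)$ is bounded. Under $P_t$ the logistic score is uniform, and the Cauchy score has an arcsine density, which lies in $L^{3/2}$. Young's inequality gives (R3) with $k_0=3$. By symmetry $\Gamma_t=0$, so $\beta=b$.

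**Proposition 5.1.** *(1). The conclusions of Theorem 4.3 hold for Cauchy location.*

*(2). For logistic location, uniformly over $\mathcal P_\varepsilon$,*
$$\Big\|\hat\theta^{\rm lin}-\frac{\hat k_3}{m(4+6\hat k_2)}-\hat\theta^{\rm mle}\Big\|_P^2\le C\Big(\frac1n+\frac{d^4}{n^4}\Big).$$
*For fixed small $\varepsilon>0$ and $d\asymp n^a$ with $1/2<a<3/4$, we have $\mathcal E(\varepsilon)^2\asymp1/n$.*

*Proof.* (1). We have $\psi_t=(x-t-i)^{-1}+(x-t+i)^{-1}$ and $\lambda_*(t)=t+O(t^2)$. So $v_j$ is a rational function of $x$. Its pole at $i$ has order exactly $j$, because the leading coefficient is the $j$-th derivative of $e^{u/(1-u)}$ at $0$, which is positive. This proves non-degeneracy.

Suppose $g\in\mathcal V_J$. Its pole has order at most three, so $g\in\mathcal V_3$. By (2), $\tilde v_3\equiv\ell_1^3/I_*^3+6g/I_*$. Hence the odd functions $\ell_1,g,\ell_1^3$ all lie in $\mathcal V_3$. With $x=\tan(\omega/2)$, formula (1) gives
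$$\ell_1=\sin\omega,\qquad 2I_*^2g\equiv-\tfrac52\sin2\omega-\sin3\omega,\qquad\ell_1^3\equiv-\tfrac14\sin3\omega,$$
so these three functions are independent. But $v_j$ has parity $(-1)^j$, so the odd part of $\mathcal V_3$ has dimension two. This contradiction shows $\delta_J>0$. The rest follows as in Appendix F.

(2). Here $\psi_t=\tanh((x-t)/2)$, so $\ell_2=(\ell_1^2-1)/2$ and $\ell_3=\ell_1\ell_2$. Since $\mathbb E_P\ell_1=0$ and $2A+\mathbb E_P\ell_1^2=1$, we get $b=\mathbb E_P\ell_1^3/(4A^3)$. Formula (2) then gives the identity
$$b=\frac{k_3}{4+6k_2}\qquad\text{for every }P\in\mathcal P_\varepsilon.$$
The upper bound follows from (B.2), (E.1) and $\hat k_2\ge0$.

For the lower bound, $v_2\equiv\ell_1^2+2\ell_2\equiv2\ell_1^2$ and $I_*^2g\equiv\frac34\ell_1^3$. So the family is non-degenerate of order two and $\delta_2>0$. Apply Theorem 4.2 with $J=2$ and the smaller radius $c\sqrt{m/d}$, for a small constant $c$. This gives $m\,\mathcal E(\varepsilon)\ge c'\sqrt{m/d}$. ∎

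## 6 Conclusion and Future Directions

On continuous curved exponential families, arbitrarily small misspecification forces every combination of local MLEs back to the worst-case rate of linear averaging. Nonlinear combination improves only the constant, and the hidden bias says by exactly how much. We have not determined the constant at the critical exponents $a=(J-1)/J$. Growing dimension, and a classification of exceptional families such as the logistic, also remain open.

## Appendix A. Preliminaries

**Notation.** Write $\langle u,h\rangle=\mathbb E_*[uh]$ and $|h|_*^2=\langle h,h\rangle$. Let $U$ be a small closed ball centered at $\theta^*$. Let $\mathcal B$ be the ball of small radius $\varepsilon_0$ among the centered functions in $L^2(P_*)$. We write $Y=\mathcal O(s)$ if $(\mathbb E_P|Y|^p)^{1/p}\le C_ps$ for every finite $p\ge1$. By the Marcinkiewicz–Zygmund inequality, an average of $d$ i.i.d. $\mathcal O(s)$ variables is within $\mathcal O(s/\sqrt d)$ of its mean.

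**Smoothness.** Let $w_{t,z}$ be $e^{z^T\psi_t}$ times a polynomial in derivatives of $\log p(x|t)$. By (R2), for small $z$ this is a smooth $L^2(P_*)$-valued function of $(t,z)$. So is $p(x|t)/p(x|\theta^*)$ for $t\in U$.

Now $\mathbb E_{P_h}w_{t,z}=\langle w_{t,z},1+h\rangle$, and this expression makes sense even if $1+h$ changes sign. Apply the implicit function theorem to the equations for $\theta(P_h)$ and $\lambda_{P_h}(t)$, whose Jacobians are close to $\mp I_*$. It shows that these quantities, and also $r_{P_h}(t)$ and $\beta(P_h)$, are smooth on $U\times\mathcal B$, with each derivative bounded.

Differentiation gives $\lambda_*(\theta^*)=0$, $\nabla\lambda_*(\theta^*)=\mathbf 1_{q\times q}$ and $\nabla^2r_*(\theta^*)=I_*$. We may therefore assume that $r_P$ is uniformly strongly convex on $U$. Its minimum is $0$, attained at $\theta(P)$, which we may assume lies in the concentric ball of half the radius. The $v_\alpha$ are centered because $\mathbb E_*e_t=1$.

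**Lemma A.1.** *For a sample of size $m$ there is an event $G$ on which the MLE lies in the interior of $U$ and the average log-likelihood has Hessian $\preceq-I_*/2$ on $U$. Moreover,*
$$1_{G^c}\Big(\frac1m\sum_iH(x^i)\Big)^q\le C\sum_{w\in\mathcal W}\prod_{i=1}^mw(x^i),\tag{A.1}$$
*where $\mathcal W$ is a fixed finite set of functions with $0\le w\le Ce^{\rho H/2}$ and $\mathbb E_Pw\le1-c$ on $\mathcal P_{\varepsilon_0}$. In particular $P(G^c)\le Ce^{-cm}$.*

*Proof.* By (R1) and compactness, the expected log-likelihood under $P_*$ has both properties with a positive margin. Let $F_1,F_2,\dots$ be a finite list consisting of $H$ and of the log-likelihood ratios and Hessian entries at the points of a fine net. By (R2), there is $c_0>0$ such that both properties hold for any law whose means of the $F_j$ are within $c_0$ of $\mathbb E_*F_j$. Let $G$ be the event that the empirical law is such a law.

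Shrink $\varepsilon_0$ so that $|\mathbb E_PF_j-\mathbb E_*F_j|\le c_0/4$. This also makes $\theta(P)$ the unique maximizer over $\Theta$. Take
$$w=\exp\big(\sigma(\pm(F_j-\mathbb E_*F_j)-c_0/2)\big)$$
with $\sigma>0$ small. Since $\mathbb E_Pe^{\rho H/2}\le C$, we have $\mathbb E_Pw\le1-\sigma c_0/4+C\sigma^2\le 1-c$.

On $G^c$ the largest deviation $u$ of an empirical mean is at least $c_0$. The left side of (A.1) is at most $(C+u)^q$, and one of the products is at least $e^{\sigma mu/2}$. ∎

**Lemma A.2.** *Let $t\in U$ and $P\in\mathcal P_{\varepsilon_0}$.*

*(1). If $0\le w\le Ce^{\rho H/2}$, the image of $wP$ under $\psi_t$ has a $2k_0$-fold convolution with uniformly bounded density.*

*(2). Let $Q=e^{\lambda_P(t)^T\psi_t+r_P(t)}P$ and $\chi(u)=\mathbb E_Qe^{iu^T\psi_t}$. Then $\int|\chi|^{2k_0}\le C$. For each $u_0>0$, $\sup_{|u|\ge u_0}|\chi(u)|\le1-c$ uniformly in $t$ and $P$.*

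*Proof.* (1). For a test function $\varphi$ and $Y=\sum_{i\le k_0}\psi_t(x^i)$, Cauchy–Schwarz and (R3) give
$$\Big|\mathbb E_P\,\varphi(Y)\prod_iw(x^i)\Big|^2\le C(1+\varepsilon_0^2)^{k_0}\,\mathbb E_*\varphi(Y)^2\prod_ie^{\rho H(x^i)}\le C\int\varphi^2 .$$
So the $k_0$-fold convolution has a density bounded in $L^2$. Its convolution with itself is bounded.

(2). The integral bound follows from this $L^2$ bound and Plancherel's theorem. Next let $Y$ be a sum of $2k_0$ independent scores under $Q$. It has bounded density and bounded second moment. For a suitable phase $\omega$,
$$1-|\chi(u)|^{2k_0}=\mathbb E_Q[1-\cos(u^TY-\omega)].$$
A fixed ball contains $Y$ with probability at least $3/4$. The part of this ball where the cosine exceeds $1-c$ has volume tending to zero with $c$, uniformly in $|u|\ge u_0$ and $\omega$. For small $c$ the expectation is thus at least $c/2$. ∎

## Appendix B. Expansion of the KL Average

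*Proof of Theorem 3.1.* Let $\Delta=\hat\theta^1-\theta(P)$, and let $Z_j$ be the centered local sample mean of $\ell_j$. On $G$, strong concavity gives $|\Delta|\le C|Z_1|$. Since $\Theta$ is bounded, $\Delta=\mathcal O(m^{-1/2})$. Expanding the score equation gives
$$A\Delta=Z_1+Z_2\Delta+\tfrac12(\mathbb E_P\ell_3+Z_3)[\Delta^{\otimes2}]+\tfrac16(\mathbb E_P\ell_4)[\Delta^{\otimes3}]+\mathcal O(m^{-2}).$$
Repeated substitution yields
$$\Delta=A^{-1}Z_1+Q_2(Z)+Q_3(Z)+\mathcal O(m^{-2}),\tag{B.1}$$
where $Q_j$ is a homogeneous polynomial of degree $j$ with bounded coefficients. We have $\mathbb E_PQ_2=b(P)/m$ and $\mathbb E_PQ_3=O(m^{-2})$.

Put $\zeta=m^{-1}d^{-1/2}+m^{-2}$. Average (B.1) over the machines and subtract the same expansion for the whole sample. The linear terms cancel, leaving
$$\hat\theta^{\rm lin}-\hat\theta^{\rm mle}=b(P)/m+\mathcal O(\zeta).\tag{B.2}$$
Let $S_2,S_3$ be the empirical central moment tensors of the local MLEs, and let $S_4=d^{-1}\sum_k|\hat\theta^k-\hat\theta^{\rm lin}|^4$. By (B.1), $\mathbb E_P\Delta^{\otimes2}=V/m+O(m^{-2})$ and $\mathbb E_P\Delta^{\otimes3}=O(m^{-2})$. Also $\hat\theta^{\rm lin}-\theta(P)=\mathcal O(n^{-1/2}+m^{-1})$. Hence
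$$S_2=V/m+\mathcal O(\zeta),\qquad S_3=\mathcal O(\zeta),\qquad S_4=\mathcal O(\zeta).$$

Choose a ball $U'\subset U$ about $\theta^*$ on which $P_t\in\mathcal P_{\varepsilon_0}$. For small $\varepsilon$, all local MLEs lie in $U'$ outside an event of probability $O(m^{-L})$, for every $L$. This follows from the moment bounds on $\Delta$ and from $d\le m^K$. Outside that event, $\bar P=d^{-1}\sum_kP_{\hat\theta^k}$ lies in $\mathcal P_{\varepsilon_0}$ and $\hat\theta^{\rm KL}=\theta(\bar P)$.

Expand density ratios in $L^2(P_*)$ about $t=\hat\theta^{\rm lin}$:
$$\bar P=P_t+\tfrac12\nabla^2P_t[S_2]+O(|S_3|+S_4).$$
We have $\theta(P_t)=t$, and the derivative of $\theta(\cdot)$ at $P_t$ sends a signed measure $\mu$ to $I_t^{-1}\int\psi_t\,d\mu$. Since $|S_2|^2\le CS_4$,
$$\hat\theta^{\rm KL}=\hat\theta^{\rm lin}+\tfrac12\Gamma_{\hat\theta^{\rm lin}}[S_2]+\mathcal O(\zeta)=\hat\theta^{\rm lin}+\frac{\Gamma_{\theta(P)}[V]}{2m}+\mathcal O(\zeta).$$
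The exceptional event is negligible because $\Theta$ is bounded. Together with (B.2), this proves the first claim.

Write $l_i,l_{ij},l_{ijk}$ for partial derivatives of $\log p$. Under $P_t$, the $i$-th entry of $2I_t\beta(P_t)$ is
$$\sum_{j,k}(I_t^{-1})_{jk}\,\mathbb E_t[\,2l_{ij}l_k+l_{ijk}+l_il_{jk}+l_il_jl_k\,].$$
This vanishes by differentiating $\int p=1$ three times. Smoothness of $\beta$ gives the expansion with a centered $g$. Differentiating $\beta(P_t)=0$ gives $g\perp\psi_{\theta^*}$. ∎

*Proof of (1) and (2).* Let $q=1$, and put $B=\mathbb E_P\ell_1^2$, $M=\mathbb E_P\ell_1\ell_2$ and $D=\mathbb E_P\ell_3$. For centered $h\perp\ell_1$ we have $\theta(P_h)=\theta^*$, and
$$\beta=\frac M{A^2}+\frac{DB}{2A^3}+\frac{\Gamma_*B}{2A^2},\qquad\Gamma_*=-\frac{D_*+2M_*}{I_*}.$$
At $P_*$, the partial derivatives in $M,D,B,A$ are $I_*^{-2}$, $\frac12I_*^{-2}$, $-M_*I_*^{-3}$ and $-\frac12D_*I_*^{-3}$. This is (1).

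Put $X=Z_1/A$. Here $Q_2=Z_1Z_2/A^2+DZ_1^2/(2A^3)$, and (B.1) gives
$$\kappa_3=\mathbb E_PX^3+3\,{\rm cov}(X^2,Q_2)+O(m^{-5/2}).$$
Fourth moments of centered sample means equal their Gaussian values up to $O(m^{-3})$. So the covariance is $2Vb/m^2+O(m^{-3})$. Together with the variance computed above, this gives (2). ∎

## Appendix C. The Law of a Local MLE

**Lemma C.1.** *For every $L$ there are smooth functions $a_m(t,h)$ on $U\times\mathcal B$, bounded along with each derivative uniformly in large $m$, with the following property. Under any $P_h\in\mathcal P_{\varepsilon_0}$, the law of $\hat\theta^1$ is within $Cm^{-L}$ in total variation of the probability measure*
$$\nu_h(dt)\propto\exp\big(-m\,r_{P_h}(t)+a_m(t,h)\big)1_U(t)\,dt .$$

*Proof.* (i) *A density formula.* Let $S(t)=\sum_{i\le m}\psi_t(x^i)$ and $D(t)=\det(-\nabla S(t))$. On $G$, the map $S$ is a diffeomorphism on the interior of $U$, with $S(\hat\theta^1)=0$ and $D>0$.

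Let $\varphi$ be continuous with compact support in that interior, and let $\pi_s$ be the $\mathcal N(0,s\mathbf 1_{q\times q})$ density. On $G$, a change of variables shows that $\int\varphi\,D\,\pi_s(S)\,dt$ is bounded by $\sup|\varphi|$ and tends to $\varphi(\hat\theta^1)$ as $s\to0$. Thus
$$\mathbb E_P[\varphi(\hat\theta^1)1_G]=\lim_{s\to0}\int\varphi(t)\,\mathbb E_P[1_GD(t)\pi_s(S(t))]\,dt.$$
Removing $1_G$ changes the inner expectation by at most $Cm^q(1-c)^{m-2k_0}$, uniformly in $s$ and $t$. To see this, bound $1_{G^c}|D|$ by (A.1), and integrate out $2k_0$ observations using Lemma A.2(1).

(ii) *Tilting.* With $Q$ and $\chi$ as in Lemma A.2,
$$\mathbb E_P[D\,\pi_s(S)]=e^{-mr_P(t)}\,\mathbb E_Q[D\,e^{-\lambda_P(t)^TS}\pi_s(S)].$$
Expand the determinant by rows, and group terms by the number $j$ of distinct observations used:
$$\widehat D(u):=\mathbb E_Q[De^{iu^TS}]=\sum_{j=1}^q\frac{m!}{(m-j)!}\,B_j(u)\chi(u)^{m-j}.$$
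Each $B_j$ is a fixed polynomial in functions $\mathbb E_Q[we^{iu^T\psi_t}]$, where $w$ is a product of entries of $\nabla\psi_t$. Also $B_q(0)=\det\mathbb E_Q(-\nabla\psi_t)$.

By Lemma A.2, $\widehat D$ is integrable. So the signed measure $\mathbb E_Q[D\,1\{S\in\cdot\}]$ has a bounded continuous density. Letting $s\to0$, we find that the density of $\hat\theta^1$ on $G$ is
$$e^{-mr_P(t)}(2\pi)^{-q}\int\widehat D(u)\,du+O(e^{-cm}).$$

(iii) *Expansion.* The region $|u|\ge u_0$ contributes $O(e^{-cm})$ by Lemma A.2. Under $Q$ the score has mean zero and a uniformly positive definite covariance $\Sigma$. Hence $\log\chi(u)=-\frac12u^T\Sigma u+O(|u|^3)$ for $|u|<u_0$, if $u_0$ is small.

Substitute $u=y/\sqrt m$ and Taylor expand $B_j\chi^{m-j}$ in $m^{-1/2}$. The remainder of order $2L$ is at most $Cm^{-L}(1+|y|)^{6L}e^{-y^T\Sigma y/4}$. Odd orders are odd in $y$ and integrate to zero. Therefore
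$$(2\pi)^{-q}\int\widehat D=m^{q/2}\Big(\sum_{l<L}A_l(t,h)m^{-l}+O(m^{-L})\Big).$$
Each $A_l$ is $(\det\Sigma)^{-1/2}$ times a polynomial in $\Sigma^{-1}$ and the $Q$-moments of $(\psi_t,\nabla\psi_t)$. It is thus smooth with bounded derivatives. Moreover $A_0=(2\pi)^{-q/2}B_q(0)(\det\Sigma)^{-1/2}\ge c$.

Set $a_m=\log\sum_{l<L}A_lm^{-l}$. The density on $G$ equals $m^{q/2}e^{-mr_P+a_m}(1+O(m^{-L}))+O(e^{-cm})$, and its total mass is $1-O(e^{-cm})$. The lemma follows. ∎

**Lemma C.2.** *Let $\Lambda_P(s)=\max_{t\in U}(s^Tt-r_P(t))$ and $k_\alpha(P)=\partial^\alpha\Lambda_P(0)$. Then*
$$m^{|\alpha|-1}\kappa_\alpha=k_\alpha(P)+O(1/m),\qquad k_\alpha(P_h)=k_\alpha(P_*)+\langle\tilde v_\alpha,h\rangle+O(|h|_*^2),$$
*where $\{\tilde v_\alpha:1\le|\alpha|\le J\}$ spans $\mathcal V_J$.*

*Proof.* Cumulants are polynomials in moments and $\Theta$ is bounded. We may therefore compute them under $\nu_h$, with $L\ge|\alpha|$. At an exponentially small cost, replace $1_U$ by a smooth cutoff $\xi$ supported inside $U$ and equal to one on the concentric ball of three quarters the radius.

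For small $s$, let $t_s$ solve $\nabla r_P(t_s)=s$. Put $\Phi_s(y)=r_P(t_s+y)-r_P(t_s)-s^Ty$. Up to an additive constant, the cumulant generating function at $ms$ is
$$m\Lambda_P(s)+\log\Big(m^{q/2}\int e^{-m\Phi_s(y)}(\xi e^{a_m})(t_s+y)\,dy\Big).$$
On the support, $\Phi_s\ge c|y|^2$ and each $s$-derivative of $\Phi_s$ is $O(|y|^2)$. So the argument of the logarithm is bounded below at $s=0$ and has bounded derivatives. Differentiating gives the first claim.

The derivative of $\Lambda_{P_h}(s)$ at $h=0$ is $\langle e_{t_s},h\rangle$, because $t_s$ and $\lambda_*(t_s)$ are stationary points. Thus $\tilde v_\alpha=\partial_s^\alpha e_{t_s}|_{s=0}$. The map $s\mapsto t_s$ is a local diffeomorphism with $t_0=\theta^*$, so the spans agree by the chain rule. ∎

## Appendix D. Lower Bound

*Proof of Theorem 4.2.* (i) *Two data laws.* Bounded centered functions are dense among the centered functions in $L^2(P_*)$. By non-degeneracy, there are bounded centered $u_\alpha$ with $\langle v_\alpha,u_{\alpha'}\rangle=1\{\alpha=\alpha'\}$.

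Approximate a near-maximizer in Definition 4.1 by a bounded centered function, correct it with the $u_\alpha$, and shrink it slightly. This gives a bounded centered $h_0$ with
$$h_0\perp\mathcal V_J,\qquad|h_0|_*<1,\qquad\|\langle g,h_0\rangle\|\ge\delta_J-\tau.$$

Apply Lemma C.1 with $L\ge K+1$, and define
$$\Psi(h)=\Big(\partial_t^\alpha\big[r_{P_h}(t)-a_m(t,h)/m\big]_{t=\theta^*}\Big)_{1\le|\alpha|\le J}.$$
Its derivative at zero is $h\mapsto-(\langle v_\alpha,h\rangle)_\alpha+O(|h|_*/m)$, and its second derivative is bounded. For each sign, consider the map
$$\omega\mapsto\omega+\Psi\Big(\pm\varepsilon h_0+\sum_\alpha\omega_\alpha u_\alpha\Big)-\Psi(0).$$
Its value at zero is $O(\varepsilon^2+\varepsilon/m)$, and its derivative on the ball $|\omega|\le\varepsilon$ is $O(\varepsilon+1/m)$. It is therefore a contraction of that ball, with a fixed point $\omega^\pm=O(\varepsilon^2+\varepsilon/m)$.

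Put $h_\pm=\pm\varepsilon h_0+\sum_\alpha\omega_\alpha^\pm u_\alpha$. Then $\Psi(h_\pm)=\Psi(0)$, $|h_\pm|_*\le\varepsilon$ and $\sup|h_\pm|\le C\varepsilon<1$. So $P_\pm=P_{h_\pm}$ belong to $\mathcal P_\varepsilon$. By Theorem 3.1, the values $\beta_\pm=\beta(P_\pm)$ satisfy
$$C\varepsilon\ \ge\ \tfrac12\|\beta_+-\beta_-\|\ \ge\ (\delta_J-\tau)\varepsilon-C(\varepsilon^2+\varepsilon/m).\tag{D.1}$$

(ii) *The messages are close in law.* Write $d\nu_{h_\pm}/d\nu_0\propto e^W$ with $W(\theta^*)=0$. Since $\Psi(h_\pm)=\Psi(0)$, all derivatives of $W$ through order $J$ vanish at $\theta^*$. Those of order $J+1$ are $O(m\varepsilon)$ on $U$. Thus
$$|W(t)|\le C\varepsilon m|t-\theta^*|^{J+1}.$$
The density of $\nu_0$ is at most $Cm^{q/2}e^{-cm|t-\theta^*|^2}$. For small $\varepsilon$ we have $|W|\le\frac c2m|t-\theta^*|^2$, and so
$$\int(e^{W/2}-1)^2d\nu_0\le\int W^2e^{|W|}d\nu_0\le C\varepsilon^2m^{1-J}.$$
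Normalizing $e^{W/2}$ in $L^2(\nu_0)$ at most doubles its distance from $1$. Hence the squared Hellinger distance between $\nu_{h_\pm}$ and $\nu_0$ is $O(\varepsilon^2m^{1-J})$.

Let $\mathcal L_\pm$ be the joint law of the $d$ local MLEs under $P_\pm$. Squared Hellinger distance is subadditive over products, so Lemma C.1 gives
$${\rm TV}(\mathcal L_+,\mathcal L_-)\le C\big(\varepsilon\sqrt{d/m^{J-1}}+1/m\big).\tag{D.2}$$

(iii) *Reduction.* Given any $f$, the statistic $\hat\beta=m(\hat\theta^{\rm KL}-f)$ is a function of the local MLEs. By Theorem 3.1,
$$m\|f-\hat\theta^{\rm mle}\|_{P_\pm}\ge\|\hat\beta-\beta_\pm\|_{P_\pm}-C(d^{-1/2}+m^{-1}).$$
Integrate the inequality $\|\hat\beta-\beta_+\|^2+\|\hat\beta-\beta_-\|^2\ge\frac12\|\beta_+-\beta_-\|^2$ against $\min(\mathcal L_+,\mathcal L_-)$. This yields
$$\max_\pm\|\hat\beta-\beta_\pm\|_{P_\pm}\ge\tfrac12\|\beta_+-\beta_-\|\,\big(1-{\rm TV}(\mathcal L_+,\mathcal L_-)\big).$$
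Inserting (D.1) and (D.2) proves the theorem. ∎

## Appendix E. Cumulant-Corrected Combination

*Proof of Theorem 4.4.* The variables $\sqrt m(\hat\theta^k-\theta(P))$ are i.i.d. and $\mathcal O(1)$. Their empirical moments, and hence their empirical cumulants, are within $\mathcal O(d^{-1/2})$ of the true ones. Rescaling and using Lemma C.2,
$$\hat k_\alpha=k_\alpha(P)+\mathcal O\big(m^{|\alpha|/2-1}d^{-1/2}+m^{-1}\big).\tag{E.1}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V_J$. Theorem 3.1 and Lemma C.2 now give
$$m(\hat\theta^{(J)}-\hat\theta^{\rm mle})=\langle g-\Pi g,h\rangle+\mathcal O\Big(\varepsilon^2+m^{-1}+\sqrt{m^{J-2}/d}\Big).$$
The first term equals $\langle g,h-\Pi h\rangle$, so its norm is at most $\delta_J\varepsilon$. This proves (1).

The range of $a$ in (2) says that $m^{J-2}\ll d\ll m^{J-1}$. Combine (1) with Theorem 4.2, and let $n\to\infty$, then $\varepsilon\to0$, then $\tau\to0$.

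For (3), $\mathcal V_1$ is spanned by the score, so $g\perp\mathcal V_1$. Hence $\delta_1$ is the norm of $h\mapsto\langle g,h\rangle$ on all centered functions, and bounded $h$ approach this norm. The claim follows from Theorem 3.1. ∎

## Appendix F. Curved Exponential Families

*Proof of Theorem 4.3.* (1). Because $\phi$ has a density, the ambient exponential family is minimal, which gives (R1). Condition (R2) holds with $H=1+|\phi|$. Choose $\rho$ so that $\mathbb E_*e^{3\rho H}<\infty$.

Let $\pi$ be the bounded density of $\phi$. The score $\psi_t$ is an affine function of $\phi$, with linear part uniformly of rank $q$. On each fiber of this map, Cauchy–Schwarz gives
$$\Big(\int\pi e^{\rho H}\Big)^2\le\int\pi^2e^{3\rho H}\int e^{-\rho H}\le C\int\pi e^{3\rho H}.$$
Integrating over the fibers shows that the image density in (R3) is bounded in $L^2$. So (R3) holds with $k_0=2$.

Reparameterize linearly so that $I_*=\mathbf 1_{q\times q}$. Choose linear coordinates $(y,y')$ for $\phi-\mathbb E_*\phi$, with $y=\psi_{\theta^*}$ and $y'$ uncorrelated with $y$. At $\theta^*$,
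$$\partial_i\partial_j\log p=N_{ij}(y')+\text{an affine function of }y,$$
where the $N_{ij}$ are linear forms. The curvature is $\gamma_*^2=\sum_{i,j}\mathbb E_*N_{ij}^2$.

The function $\log e_t$ is affine in $\phi$, vanishes at $\theta^*$, and has gradient $y$ there. Hence
$$v_\alpha=y^\alpha+\text{a polynomial in }(y,y')\text{ of degree less than }|\alpha|.$$
Distinct polynomials are distinct in $L^2(P_*)$, because $\phi$ has a density. So the $v_\alpha$ are independent, and the top-degree part of any nonzero element of $\mathcal V_J$ involves only $y$.

By its definition, $\beta(P)$ is a smooth function of $\theta(P)$, $\mathbb E_P\phi$, $\mathbb E_P[\ell_1\ell_1^T]$ and $\mathbb E_P[\ell_2\otimes\ell_1]$. The influence function of $\theta(P)$ is $y$. The last argument enters only through $A^{-1}\mathbb E_P[\ell_2A^{-1}\ell_1]$, and $A=\mathbf 1_{q\times q}$ at $P_*$. The chain rule therefore gives
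$$g_i=\sum_jN_{ij}(y')\,y_j+\text{a quadratic form in }y+\text{an affine function of }(y,y').$$
Since $\gamma_*\ne0$, the top-degree part of some $g_i$ involves $y'$. That $g_i$ lies outside the finite-dimensional space $\mathcal V_J$, so $\delta_J>0$.

(2). Choose $J$ with $a<(J-1)/J$, and apply Theorem 4.2 with $\tau=\delta_J/2$.

(3). By (B.1) for the whole sample, $\|\hat\theta^{\rm mle}-\theta(P)\|_P=O(n^{-1/2})$ uniformly in $P$. This is $o(d/n)$ when $a>1/2$, and the triangle inequality completes the proof. ∎
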